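# The depth of local optima for the minimum label spanning tree problem with bounded color classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Minimum Label Spanning Tree problem with at most $r$ edges per color, and ask how many extra colors local search must temporarily accept in order to reach a better solution. We call this number the depth of a solution. For every fixed $r\ge3$, the worst case depth jumps from zero to one to linear. Solutions with more than $r/2$ times the optimal number of colors have depth zero. Solutions with more than $(r+1)/3$ times the optimal number have depth at most one. Both bounds are tight, and at every fixed ratio below $(r+1)/3$ the depth can be linear in the optimum.

For a ratio $cr$ with $1/(s+1)<c<1/s$ and integer $s\ge3$, the worst case depth is $r^{-1/(s-2)}$ times the optimum, up to a factor $O(\log r)$, when $r$ and the optimum are large.

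The improving sequences in the first two cases can be found in polynomial time. This yields a $4/3$-approximation for $r=3$. For every fixed $r$ we also obtain the ratio $H_r-1/2$, which improves the bound $H_r-1/6$ of Hassin, Monnot and Segev.

**Keywords:** Graph algorithms; approximation algorithms; local search; energy barriers; matroid parity.

## 1 Introduction

An instance of the *Minimum Label Spanning Tree problem* (MinLST) is a simple connected graph $G=(V,E)$ with $n\ge2$ vertices and colored edges. A set of colors is *feasible* if the edges with these colors contain a spanning tree. We seek a feasible set of minimum cardinality, and denote this cardinality by $\mathrm{OPT}$. In the special case $\mathrm{MinLST}_r$, no color class has more than $r$ edges.

The problem is due to Chang & Leu [2]. Xiong, Golden & Wasil [20] showed that the greedy algorithm for $\mathrm{MinLST}_r$ has ratio $H_r=1+\frac12+\dots+\frac1r$. Hassin, Monnot & Segev [14] improved this to $H_r-1/6$, which is the best published guarantee that we know of. Brüggemann, Monnot & Woeginger [1] proved APX-completeness for $r\ge3$, and they analyzed local search with *$k$-switches*, which remove up to $k$ colors and add up to $k$ colors. The worst case ratio of a local optimum is $r$ for $k=1$ and $(r+1)/2$ for $k=2$, and it is at least $r/2$ for every fixed $k$. Lai, Zhou, He & Zhang [16] carried the bound $(r+1)/2$ over to evolutionary algorithms.

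The search in [1] accepts only strict improvements, although the $k$-switch neighborhood also contains sets of equal and of larger size. This matters: the local optima that give the lower bound $r/2$ in [1] can be improved by 1-switches that never increase the number of colors (see Section 3). We therefore ask how *deep* a bad local optimum can be. By how much must its size be exceeded on the way to a better solution?

**Results of this paper.** Fix $r\ge3$, $k\ge1$ and $\rho\ge1$. In Sections 3 and 4 we determine the worst case depth, under $k$-switches, of a feasible set with more than $\rho\cdot\mathrm{OPT}$ colors.

| Ratio | Worst case depth |
|---|---|
| $\rho\ge r/2$ | $0$ |
| $(r+1)/3\le\rho<r/2$ | $1$ |
| $\rho<(r+1)/3$ | $\Theta(\mathrm{OPT})$ |

Thus 1-switches with sideways moves already guarantee the ratio $r/2$, which no fixed $k$ beats under strict descent. One spare color brings the ratio down to $(r+1)/3$. After that, $o(\mathrm{OPT})$ spare colors and switches of size $o(\mathrm{OPT})$ gain nothing in the worst case. Section 5 shows that for large $r$ the last line of the table splits into a staircase with steps at $r/4,r/5,\dots$. We determine the height of each step up to a factor $O(\log r)$.

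The improving sequences for the first two lines can be constructed in polynomial time. For $r=3$ this lowers the approximation ratio from $5/3$ to $4/3$. In Section 6 we use the same tools to get $H_r-1/2$ for every fixed $r$.

Our notion of depth comes from the work of Hajek [10] on simulated annealing; the corresponding reachability questions were studied by Ito et al. [15]. The closest algorithmic work is that of Halldórsson [12] and of Duh & Fürer [5] on $r$-set cover. From [5] we take the idea of minimizing the number of singletons, the counting behind the ratio $4/3$, and the restricted greedy rule that gives $H_r-1/2$. Their analysis uses the intersection graph of two covers. In a spanning tree, individually valid exchanges need not be jointly valid, and we replace this graph by sequential exchange arguments. For $r$-set cover with $r\ge4$, somewhat better ratios are known; see Fürer & Yu [7].

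The constants $r/2$ and $(r+1)/3$ also occur for strict descent in packing problems. See Lee, Sviridenko & Vondrák [17] for matroids, and Cygan, Grandoni & Mastrolilli [4] for set packing. Sviridenko & Ward [18] and Fürer & Yu [8] give lower bounds for large neighborhoods in set packing, and ours are in the same spirit. Recent work on local search for matroid parity includes [11, 13].

## 2 Escapes and tilings

In this section we define the depth and introduce the objects used in all our upper bounds. Throughout, $r\ge2$.

**Definition 2.1** *Let $C$ be a feasible, non-optimal color set. A $k$-escape from $C$ is a sequence $C=C_0,C_1,\dots,C_m$ of feasible sets with $|C_m|<|C|$, in which every set arises from its predecessor by a $k$-switch. Its height is $\max_i|C_i|-|C|$. We write $\mathrm{depth}_k(C)$ for the minimum height of a $k$-escape, and $\mathrm{depth}(C)$ for $\mathrm{depth}_1(C)$.*

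Adding all optimal colors and then deleting all others shows that $\mathrm{depth}(C)\le\mathrm{OPT}$.

**Observation 2.2** *Let $C'$ and $C''$ be feasible with $|C''-C'|\le k$. Then 1-switches lead from $C'$ to $C''$ through feasible sets of size at most $\max\{|C'|+k-1,\,|C''|\}$. Consequently,*
$$\mathrm{depth}_k(C)\;\le\;\mathrm{depth}(C)\;\le\;\mathrm{depth}_k(C)+k-1 .$$

**Proof.** Add the colors of $C''-C'$ one by one, and then remove those of $C'-C''$ one by one. If both sets are nonempty, combine the last addition with the first removal. Every intermediate set contains $C'$ or $C''$. ■

We will contract edges, so the following notions refer to connected colored multigraphs. A *piece* is a nonempty acyclic set of edges of one color. It is a *singleton* if it has one edge and a *pair* if it has two. Singletons and pairs are *small*, and all other pieces are *large*.

A *tiling* $P$ is a partition of the edges of a spanning tree into pieces. Different pieces may have the same color. We write $|P|$ for the number of pieces, $\sigma(P)$ for the number of singletons, and $\tau(P)$ for the number of small pieces. Let $\sigma(G)$ be the minimum of $\sigma(P)$ over all tilings of $G$. A *tiling for* a feasible set $C$ consists of the nonempty color classes of a spanning tree with colors in $C$. It has at most $|C|$ pieces.

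If $L$ is a family of disjoint pieces with acyclic union, then $G/L$ denotes the contraction of this union. The tilings of $G/L$ correspond to the tilings of $G$ that contain $L$. Every contraction of $G$ has a tiling with at most $\mathrm{OPT}$ pieces.

A *route* is a sequence of tilings, each of which has at most one color that is absent from its predecessor. Its *width* is the largest number of pieces in any of its tilings. Suppose that a route of width at most $|C|+h$, with $h\ge0$, leads from a tiling for $C$ to a tiling with fewer than $|C|$ pieces. By Observation 2.2, it yields a 1-escape from $C$ of height at most $h$.

Our basic operation is *insertion*. Let $P$ be a tiling with tree $T$, let $p$ be a piece, and let $F\subseteq T$ be such that $F\cup p$ is acyclic. Extend $F\cup p$ to a spanning tree $T'\subseteq T\cup p$. The new tiling consists of $p$ and the nonempty *remainders* $(q\cap T')-p$ for $q\in P$. We say that $p$ is inserted *keeping* $F$. This adds at most one piece and at most one color.

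Suppose in addition that $\{e\}$ is a singleton of $P$ with $e\notin F$, and that some edge of $p$ joins the two components of $T-e$. Then we may choose $T'\subseteq(T-e)\cup p$, and the number of pieces does not increase. We say that $p$ is inserted *in place of* $\{e\}$.

**Observation 2.3** *Let $P$ be a tiling of an instance $G$ of $\mathrm{MinLST}_r$ with $\sigma(P)=\sigma(G)$. Then*
$$2|P|\;\le\; r\cdot\mathrm{OPT}\qquad\text{and}\qquad 3|P|\;\le\; r\cdot\mathrm{OPT}+\tau(P).\tag{1}$$

**Proof.** A tiling for an optimal color set has some number $b\ge\sigma(G)$ of singletons, and $n-1\le r(\mathrm{OPT}-b)+b$. As $r\ge2$, this gives $n-1+\sigma(G)\le r\cdot\mathrm{OPT}$. Counting the edges of $P$ piece by piece gives $2|P|\le n-1+\sigma(P)$ and $3|P|\le n-1+\sigma(P)+\tau(P)$. ■

The *Graphic Matroid Parity problem* asks, for a given list of disjoint edge pairs in a multigraph, for a maximum number of these pairs whose union is a forest. It is solvable in polynomial time; see Gabow & Stallmann [9].

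**Observation 2.4** *Let $L$ be a family of disjoint large pieces with acyclic union. Among the tilings whose large pieces are exactly $L$, one can find in polynomial time a tiling $P$ that minimizes both $|P|$ and $\sigma(P)$.*

**Proof.** Both quantities are minimized by maximizing the number of pairs. Give every pair of $G/L$ its own copies of its two edges, and solve the resulting parity problem. A forest never contains two copies of one edge. Complete the forest to a spanning tree with singletons. ■

## 3 Solutions of depth zero

In this section we show that the number of singletons can be minimized without ever increasing the number of pieces. This gives the threshold $r/2$ (Theorem 3.3), which is best possible (Theorem 3.5).

**Lemma 3.1** *Given tilings $P$ and $Q$ with $\sigma(P)>\sigma(Q)$, one can construct in polynomial time a route of width $|P|$ from $P$ to a tiling $P'$ with $\sigma(P')<\sigma(P)$. The family of large pieces of $P'$ arises from that of $P$ by at most one of the following changes:*

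- *a piece with three edges is added;*
- *one edge is deleted from one piece, which leaves the family if it becomes a pair.*

**Proof.** Let $T$ and $U$ be the trees of $P$ and $Q$. We may assume that they are disjoint. Indeed, we can replace every common edge by two parallel copies and identify these afterwards, since no tree contains both.

We maintain a tiling with tree $T'\subseteq T\cup U$, starting with $P$. Each of its pieces is either *old*, that is, contained in a piece of $P$, or *new*, that is, contained in a piece of $Q$. Until we stop, it has $\sigma(P)$ singletons and the same large pieces as $P$, and every new piece is a pair or a singleton of $Q$.

Since $\sigma(P)>\sigma(Q)$, there is an old singleton $\{e\}$. Choose $f\in U$ joining the two components of $T'-e$, and note that $f\notin T'$. Let $q$ be the piece of $Q$ that contains $f$. There are three cases.

(i) If $q=\{f\}$, replace $\{e\}$ by $\{f\}$ and continue.

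(ii) If $q$ meets $T'$, then $q$ contains a new pair. Delete $\{e\}$, add $f$ to this pair, and stop. The number of singletons has decreased.

(iii) Otherwise $q$ has a second edge $f'\notin T'$. The cycle in $T'-e+f+f'$ is not contained in $U$, so it has an edge $e'\in T$. Replace $\{e\}$ by $\{f,f'\}$, and delete $e'$ from its old piece. If this old piece was a pair, the number of singletons is unchanged and we continue. If not, the number of singletons has decreased and we stop.

No step increases the number of pieces or introduces more than one color. Every step removes an edge of $T$, and no edge of $T$ ever returns. Hence we stop after at most $n-1$ steps. Only the last step can change the large pieces, and it does so as stated. ■

**Lemma 3.2** *The number $\sigma(G)$ can be computed in polynomial time. From any tiling $P$, one can construct in polynomial time a route of width $|P|$ to a tiling with exactly $\sigma(G)$ singletons.*

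**Proof.** For a given tiling, Lemma 3.1 describes $O(|E|^3)$ candidate families of large pieces. Apply Observation 2.4 to all of them that consist of disjoint pieces with acyclic union. If the tiling has more than $\sigma(G)$ singletons, then by Lemma 3.1 some candidate yields fewer. At most $n$ repetitions give a tiling $Q$ with $\sigma(Q)=\sigma(G)$. The route is obtained by applying Lemma 3.1 repeatedly with this $Q$. ■

We remark that deciding whether $\sigma(G)=0$ is also covered by the work of Szabó [19] on matroid parity and jump systems.

**Theorem 3.3** *For every $r\ge2$ and every instance of $\mathrm{MinLST}_r$, each feasible set $C$ with $|C|>\frac r2\,\mathrm{OPT}$ has depth zero. A 1-escape of height zero can be found in polynomial time.*

**Proof.** Apply Lemma 3.2 to a tiling for $C$. The route has width at most $|C|$, and by (1) it ends in a tiling with at most $\frac r2\mathrm{OPT}<|C|$ pieces. ■

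In particular, every non-optimal solution of $\mathrm{MinLST}_2$ has depth zero.

The local optima in Section 4 of [1] also have depth zero, so they cannot show that Theorem 3.3 is tight. To see this, take a cycle of the underlying regular graph that avoids the distinguished matching. Trade the color $c^*$ for the color of a vertex on this cycle. Then walk around the cycle, trading an edge color for a vertex color at each step. The color of the last edge becomes redundant.

We use the following variant of that construction, in which $c^*$ cannot be traded. Let $H$ be an $r$-regular hypergraph with $N$ vertices and $M$ hyperedges. Hyperedges may be repeated, and each has between $2$ and $r$ vertices. For a vertex set $Y$, let $m_H(Y)$ be the number of hyperedges contained in $Y$. The graph $G(H)$ has vertices $u_1,u_2,z$, and a vertex $x_{w,a}$ for every hyperedge $a$ and every $w\in a$. Its edges are as follows.

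- The edges $[u_1,z]$ and $[u_2,z]$ have color $c^*$.
- The edge $[u_1,x_{w,a}]$ has color $c(w)$.
- The edge $[u_2,x_{w,a}]$ has color $c(a)$.

This is a simple, planar, bipartite instance of $\mathrm{MinLST}_r$. Let $C_H$ consist of $c^*$ and all colors $c(a)$.

**Lemma 3.4** *The instance $G(H)$ has $\mathrm{OPT}=N+1$, and $C_H$ is a feasible set of size $M+1$. If $C'$ is feasible and $Y=\{w: c(w)\in C'\}$, then*
$$|C'|\;\ge\;|C_H|+|Y|-m_H(Y).\tag{2}$$

**Proof.** A set is feasible if and only if it contains $c^*$ and, for all $w\in a$, at least one of $c(w)$ and $c(a)$. Hence $C_H$ is feasible. Moreover, $C'$ contains $c(a)$ for every $a\not\subseteq Y$, which gives (2). The color $c^*$ and the $N$ colors $c(w)$ form a feasible set. No smaller set is feasible, as a spanning tree has $rN+2$ edges. ■

**Theorem 3.5** *For all integers $r\ge3$ and $k\ge1$ and every $\varepsilon>0$, there is an instance of $\mathrm{MinLST}_r$ with a non-optimal feasible set $C$ such that $|C|>(\frac r2-\varepsilon)\mathrm{OPT}$ and $\mathrm{depth}_k(C)\ge1$.*

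**Proof.** By Erdős & Sachs [6], there are arbitrarily large $r$-regular graphs $H$ of girth greater than $k$. Let $C=C_H$. Its ratio $(rN/2+1)/(N+1)$ exceeds $1$ and tends to $r/2$.

Let $C'\ne C$ be a feasible set that arises from $C$ by a $k$-switch. Its set $Y$ is nonempty and has at most $k$ vertices. Hence $Y$ induces a forest, and (2) gives $|C'|>|C|$. ■

## 4 Solutions of depth at most one

In this section we show that one spare color suffices above the ratio $(r+1)/3$ (Theorem 4.4), whereas linearly many may be needed below it (Theorem 4.7). The first lemma brings an arbitrary improvement into a normal form.

**Lemma 4.1** *Let $X$ be a tiling with only small pieces, and let $R$ be a tiling of the same multigraph with $|R|<|X|$. Then one can find in polynomial time a tiling $R^*$ such that*

(a) *$|R^*|=|X|-1$;*

(b) *every singleton of $R^*$ belongs to $X$;*

(c) *$R^*$ has at most two large pieces, with at most six edges altogether.*

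**Proof.** Let $S=R\cap X$ be the family of common pieces, let $F$ be their union, and let $U$ be the tree of $R$. We modify $R$ by two operations.

- If $|R|\le|X|-2$, insert any piece of $X-S$, keeping $F$.
- If $R-S$ contains a singleton $\{f\}$, choose a piece $p\in X$ with an edge that joins the two components of $U-f$. Since $F\subseteq U-f$, we have $p\notin S$. Insert $p$ in place of $\{f\}$, keeping $F$.

Both insertions are legal, because $F$ and the inserted piece lie in the tree of $X$. Both preserve $|R|<|X|$ and enlarge $S$. Hence after at most $|X|$ steps neither applies, and the current tiling $R^*$ satisfies (a) and (b).

The families $R^*-S$ and $X-S$ contain the same number of edges. This number is at most $2|X-S|=2|R^*-S|+2$. Therefore
$$\sum_{q\in R^*-S}(|q|-2)\;\le\;2 .$$
All terms are nonnegative by (b), and the pieces in $S$ are small. This proves (c). ■

**Lemma 4.2** *For $X$ and $R^*$ as in Lemma 4.1, one can construct in polynomial time a route of width at most $|X|+1$ from $X$ to $R^*$.*

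**Proof.** Contract the common pieces. We may then assume that $R^*$ has no singletons. Let $m=|X|$. We insert the pieces of $R^*$ into $X$ one at a time, always keeping those inserted earlier.

After $i$ insertions, the current tree $T'$ consists of $i$ pieces of $R^*$ and of remainders of pieces of $X$. The tree has at most $2m$ edges and the inserted pieces have at least $2i$. So the remainders have at most $2(m-i)$ edges altogether.

If the current tiling has at most $m$ pieces, we insert any further piece of $R^*$. If it has $m+1$ pieces, then there are $m+1-i$ remainders, and one of them must be a singleton $\{e\}$. Some piece of $R^*$ has an edge joining the two components of $T'-e$. This piece has not been inserted yet, since all inserted pieces lie in $T'-e$. We insert it in place of $\{e\}$.

Thus the number of pieces never exceeds $m+1$. Once all pieces of $R^*$ are inserted, the tiling is $R^*$. ■

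**Lemma 4.3** *Let $P$ be a tiling of $G$ with $\tau(P)>\mathrm{OPT}$. Then one can construct in polynomial time a route of width at most $|P|+1$ from $P$ to a tiling $P'$ with $|P'|=|P|-1$ and $\tau(P')\ge\tau(P)-3$.*

**Proof.** Let $L$ and $X$ be the families of large and of small pieces of $P$. Then $X$ is a tiling of $G/L$, and $G/L$ also has a tiling with at most $\mathrm{OPT}<|X|$ pieces. By Lemma 4.1, it has a tiling with fewer than $|X|$ pieces that satisfies (c).

We apply Observation 2.4 in $G/L$ to each of the $O(|E|^6)$ families of large pieces allowed by (c). This finds a tiling $R$ with $|R|<|X|$. Lemmas 4.1 and 4.2 now give the route, with $P'=L\cup R^*$. At least $|X|-3$ pieces of $R^*$ are small. ■

**Theorem 4.4** *For every $r\ge2$ and every instance of $\mathrm{MinLST}_r$, each feasible set $C$ with $|C|>\frac{r+1}3\,\mathrm{OPT}$ has depth at most one. A 1-escape of height at most one can be found in polynomial time.*

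**Proof.** By Lemma 3.2, a route of width at most $|C|$ leads from a tiling for $C$ to a tiling $P$ with $\sigma(P)=\sigma(G)$. If $|P|<|C|$, we are done. Otherwise $|P|=|C|$, and (1) gives
$$(r+1)\,\mathrm{OPT}\;<\;3|P|\;\le\; r\cdot\mathrm{OPT}+\tau(P).$$
Hence $\tau(P)>\mathrm{OPT}$, and Lemma 4.3 completes the route. ■

The procedure does not use the value of $\mathrm{OPT}$. Repeating it until it fails is therefore a polynomial time $(r+1)/3$-approximation algorithm.

For the lower bound we need hypergraphs whose small subsets are sparse. They come from a standard first moment calculation, of the kind used for contagious sets in [3]. For integers $s\ge3$ and $d\ge1$, put
$$\gamma=(100d)^{-1/(s-2)},\qquad \eta=\frac1{\ln(100d)}<\frac14.\tag{3}$$

**Lemma 4.5** *For every positive multiple $N$ of $s$, there is a $d$-regular $s$-uniform hypergraph $H$ on $N$ vertices, possibly with repeated hyperedges, such that $m_H(Y)\le(1-\eta)|Y|$ whenever $|Y|\le\gamma N$.*

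**Proof.** Take $d$ independent random permutations of the vertices, and cut each into blocks of $s$ consecutive vertices. The $dN/s$ blocks are the hyperedges.

Fix an integer $y$ with $1\le y\le\gamma N$. Put $p=y/N$ and $j=\lceil(1-\eta)y\rceil\ge 3y/4$. Any $j$ prescribed blocks all lie in a prescribed set of $y$ vertices with probability at most $p^{sj}$. So the probability that some set of $y$ vertices contains at least $j$ blocks is at most
$$\binom Ny\binom{dN/s}{j}p^{sj}\;\le\;\Big(\frac{\mathrm e}p\Big)^y\big(2dp^{s-1}\big)^j\;\le\;\Big(\mathrm e\,(2d)^{1-\eta}\,p^{(s-1)(1-\eta)-1}\Big)^y .$$
Here we used $\mathrm eN/(sj)\le 4\mathrm e/(9p)<2/p$ and $2dp^{s-1}<1$.

The last exponent of $p$ is positive. Hence the base on the right is at most its value at $p=\gamma$, which is
$$\mathrm e\,\big(2d\gamma^{s-2}\big)^{1-\eta}\gamma^{-\eta}\;\le\;\mathrm e^2\cdot50^{-3/4}\;<\;\tfrac12 .$$
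Summing over $y$ gives a total probability below $1$. ■

**Lemma 4.6** *Let $r\ge s\ge3$ and $t\ge1$ be integers such that $d=t(r-2)+2$ exceeds $s$, and let $\gamma,\eta$ be as in (3). For every positive multiple $N$ of $s$, there is an instance of $\mathrm{MinLST}_r$ with a non-optimal feasible set $C$ such that*
$$\mathrm{OPT}=tN+1,\qquad |C|=\Big(t-1+\frac ds\Big)N+1,\qquad \mathrm{depth}(C)\ge\eta\lfloor\gamma N\rfloor .$$

**Proof.** Take $H$ from Lemma 4.5. Replace every vertex by a path on $t$ vertices, whose $t-1$ edges become hyperedges of size two. Distribute the $d=tr-2(t-1)$ incidences of the old vertex over the path so that all degrees become $r$. Call the result $H'$, and let $C=C_{H'}$ in $G(H')$. Lemma 3.4 gives the values of $\mathrm{OPT}$ and $|C|$, and $|C|>\mathrm{OPT}$ since $d>s$.

Let $C'$ be feasible, with vertex set $Y$ as in Lemma 3.4. Let $\hat Y$ be the set of vertices of $H$ whose paths meet $Y$. Then $Y$ contains at most $|Y|-|\hat Y|$ path edges, and at most $m_H(\hat Y)$ other hyperedges. If $|\hat Y|\le\gamma N$, then (2) yields
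$$|C'|-|C|\;\ge\;|\hat Y|-m_H(\hat Y)\;\ge\;\eta|\hat Y|.\tag{4}$$

Along a 1-escape, $|\hat Y|$ starts at $0$ and grows by at most one per step. By (4) it ends above $\gamma N$. So at some point it equals $\lfloor\gamma N\rfloor$, and (4) gives the claimed height. ■

**Theorem 4.7** *For every integer $r\ge3$ and every $\varepsilon>0$ there is a $\delta>0$ with the following property. There are instances of $\mathrm{MinLST}_r$ with arbitrarily large $\mathrm{OPT}$ and a non-optimal feasible set $C$ such that $|C|>(\frac{r+1}3-\varepsilon)\mathrm{OPT}$ and, for every $k\ge1$,*
$$\mathrm{depth}_k(C)\;\ge\;\delta\cdot\mathrm{OPT}-k+1 .$$

**Proof.** Use Lemma 4.6 with $s=3$ and an integer $t\ge2$ such that $1/(3t)<\varepsilon$. As $N$ grows, $|C|/\mathrm{OPT}$ tends to
$$\frac{t-1+d/3}{t}\;=\;\frac{r+1}3-\frac1{3t}.$$
For large $N$ the depth is at least $\delta\cdot\mathrm{OPT}$ with $\delta=\eta\gamma/(2t)$. Observation 2.2 gives the bound for general $k$. ■

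## 5 Solutions of linear depth

In this section we determine, for large $r$, which fraction of $\mathrm{OPT}$ is needed below the ratio $(r+1)/3$. Its exponent in $r$ changes at the ratios $r/4,r/5,\dots$.

**Theorem 5.1** *Let $s\ge3$ be an integer, and let $1/(s+1)<c<1/s$. There are constants $K$ and $r_0$, depending only on $c$, such that the following holds for all $r\ge r_0$.*

(a) *In every instance of $\mathrm{MinLST}_r$, each feasible set $C$ with $|C|>cr\cdot\mathrm{OPT}$ satisfies*
$$\mathrm{depth}(C)\;\le\;K\,r^{-1/(s-2)}\,\mathrm{OPT}+K .$$

(b) *There are instances with arbitrarily large $\mathrm{OPT}$ and a feasible set $C$ with $|C|>cr\cdot\mathrm{OPT}$ such that*
$$\mathrm{depth}(C)\;\ge\;\frac{r^{-1/(s-2)}}{K\ln r}\,\mathrm{OPT}.$$

**Proof.** Part (b) is Lemma 4.6 with $t=1$. There $d=r$, and $|C|/\mathrm{OPT}$ tends to $r/s>cr$.

For part (a), write $N=\mathrm{OPT}$ and $\beta=((s+1)c-1)/s>0$. Assume $r\ge3s/\beta$, which also ensures $cr>1$. Put
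$$y=\Big\lceil N\,\big(3s/(\beta r)\big)^{1/(s-2)}\Big\rceil\;\le\;N .$$
Let $P$ be a tiling for $C$. If $|P|<|C|$, the depth is zero, so assume $|P|=|C|$. We will insert pieces into $P$ and follow the remainders of its original pieces. At any moment, let $m_i$ be the number of original pieces whose remainder has at most $i$ edges, empty remainders included. Initially $(s+1)|P|-s\,m_s\le n-1\le rN$, and hence $m_s\ge\beta rN$.

We perform one round for each $i=s,s-1,\dots,3$. Let $T'$ be the current tree, and let $S$ contain one edge from every remainder with exactly $i$ edges. The multigraph $G/(T'-S)$ has a spanning tree with $|S|$ edges and at most $N$ colors. Let $F$ consist of the $y$ largest color classes of this tree, or of all of them if there are fewer. Then $F$ has at least $(y/N)|S|$ edges.

Insert these color classes one at a time, keeping $T'-S$ and the classes already inserted. The resulting tree consists of $T'-S$, of $F$, and of $|S|-|F|$ edges of $S-F$. So $|F|$ of the remainders with $i$ edges have lost an edge. Before the round we had $m_i=m_{i-1}+|S|$. Hence the value of $m_{i-1}$ after the round is at least $y/N$ times the value of $m_i$ before it.

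After all $s-2$ rounds,
$$m_2\;\ge\;(y/N)^{s-2}\beta rN\;\ge\;3sN .$$
The route so far has width at most $|C|+(s-2)y$. Let $z$ be the number of empty remainders. The current tiling has at most $|C|+(s-2)y-z$ pieces, and at least $3sN-z$ of them are small.

Now apply Lemma 4.3 as long as there are at least $|C|$ pieces. Before any application, at most $(s-2)y-z$ applications have been made. So the number of small pieces is still at least
$$3sN-z-3\big((s-2)y-z\big)\;\ge\;6N\;>\;\mathrm{OPT},$$
and the lemma does apply. The complete route has width at most $|C|+(s-2)y+1$. Thus $\mathrm{depth}(C)\le(s-2)y+1$, which proves (a). ■

## 6 Approximability

In this section we combine Lemma 3.2 with the greedy algorithm. The resulting ratio coincides with $(r+1)/3$ for $r\le3$ and is smaller for $r\ge4$. For set cover, the ratio is due to Duh & Fürer [5], and covers that minimize both the size and the number of singletons are used by Fürer & Yu [7].

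**Theorem 6.1** *For every fixed $r\ge2$, there is a deterministic polynomial time algorithm for $\mathrm{MinLST}_r$ with worst case ratio at most $H_r-1/2$. In particular, $\mathrm{MinLST}_3$ can be approximated within $4/3$.*

**Proof.** Let $\sigma=\sigma(G)$. Call a piece $p$ of a multigraph $G'$ *admissible* if $|p|\ge2$ and $\sigma(G'/p)=\sigma(G')$. Equivalently, $p$ is a non-singleton piece of some tiling of $G'$ with $\sigma(G')$ singletons.

The algorithm starts with $G'=G$. As long as $G'$ has an admissible piece, it selects a largest one and contracts it. Throughout, $\sigma(G')=\sigma$. When no admissible piece is left, a tiling of $G'$ with $\sigma$ singletons has no other pieces, so every spanning tree of $G'$ has $\sigma$ edges. The algorithm outputs the colors of such a tree and of the selected pieces. Each color has at most $2^r$ pieces, so by Lemma 3.2 the running time is polynomial.

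Put $m=\mathrm{OPT}-\sigma\ge0$ and $x=|V(G')|-1-\sigma\ge0$. The current multigraph $G'$ has a tiling with at most $\mathrm{OPT}$ pieces. By Lemma 3.2, it has one with at most $\mathrm{OPT}$ pieces and exactly $\sigma$ singletons. The other pieces of this tiling are admissible, there are at most $m$ of them, and together they have $x$ edges. Hence $x\le rm$. Moreover, if $x>0$, the selected piece $p$ satisfies $|p|\ge\max\{2,\lceil x/m\rceil\}$.

Contracting $p$ lowers $x$ by $|p|$. Charge $1/|p|$ to each of the integers $x-|p|+1,\dots,x$. No integer is charged twice, and the integer $j$ receives at most $1/\max\{2,\lceil j/m\rceil\}$. The number of selected pieces is therefore at most
$$m\Big(\frac12+\frac12+\frac13+\dots+\frac1r\Big)\;=\;m\Big(H_r-\frac12\Big).$$
The output has at most $\sigma+(H_r-\frac12)(\mathrm{OPT}-\sigma)\le(H_r-\frac12)\,\mathrm{OPT}$ colors. ■

Our upper bounds on the depth use only the exchange properties of spanning trees. They therefore hold for spanning sets of any matroid with at most $r$ elements per color. The running time bounds also need matroid parity, and they extend to matroids with a given linear representation. We have not closed the gap of order $\log r$ between the two parts of Theorem 5.1, and we leave it as an open problem.

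## References

[1] T. Brüggemann, J. Monnot, and G.J. Woeginger [2003]. Local search for the minimum label spanning tree problem with bounded color classes. *Operations Research Letters 31*, 195–201.

[2] R-S. Chang and S-J. Leu [1997]. The minimum labeling spanning trees. *Information Processing Letters 63*, 277–282.

[3] A. Coja-Oghlan, U. Feige, M. Krivelevich, and D. Reichman [2015]. Contagious sets in expanders. *Proceedings of SODA'2015*.

[4] M. Cygan, F. Grandoni, and M. Mastrolilli [2013]. How to sell hyperedges: The hypermatching assignment problem. *Proceedings of SODA'2013*.

[5] R. Duh and M. Fürer [1997]. Approximation of $k$-set cover by semi-local optimization. *Proceedings of STOC'1997*, 256–264.

[6] P. Erdős and H. Sachs [1963]. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wissenschaftliche Zeitschrift der Martin-Luther-Universität Halle-Wittenberg 12*, 251–257.

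[7] M. Fürer and H. Yu [2011]. Packing-based approximation algorithm for the $k$-set cover problem. arXiv:1109.3418.

[8] M. Fürer and H. Yu [2014]. Approximating the $k$-set packing problem by local improvements. *Proceedings of ISCO'2014*.

[9] H.N. Gabow and M. Stallmann [1985]. Efficient algorithms for graphic matroid intersection and parity. *Proceedings of ICALP'1985*, Springer, LNCS 194, 210–220.

[10] B. Hajek [1988]. Cooling schedules for optimal annealing. *Mathematics of Operations Research 13*, 311–329.

[11] M. Hajiaghayi and D. Mittal [2026]. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662.

[12] M.M. Halldórsson [1996]. Approximating $k$-set cover and complementary graph coloring. *Proceedings of IPCO'1996*, Springer, LNCS 1084, 118–131.

[13] K. Hamada and S. Iwata [2026]. A shortest augmenting path algorithm for linear matroid parity. arXiv:2610.03030.

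[14] R. Hassin, J. Monnot, and D. Segev [2007]. Approximation algorithms and hardness results for labeled connectivity problems. *Journal of Combinatorial Optimization 14*, 437–453.

[15] T. Ito, E.D. Demaine, N.J.A. Harvey, C.H. Papadimitriou, M. Sideri, R. Uehara, and Y. Uno [2011]. On the complexity of reconfiguration problems. *Theoretical Computer Science 412*, 1054–1065.

[16] X. Lai, Y. Zhou, J. He, and J. Zhang [2014]. Performance analysis on evolutionary algorithms for the minimum label spanning tree problem. arXiv:1409.1073.

[17] J. Lee, M. Sviridenko, and J. Vondrák [2013]. Matroid matching: The power of local search. *SIAM Journal on Computing 42*, 357–379.

[18] M. Sviridenko and J. Ward [2013]. Large neighborhood local search for the maximum set packing problem. *Proceedings of ICALP'2013*.

[19] J. Szabó [2008]. Matroid parity and jump systems: A solution to a conjecture of Recski. *SIAM Journal on Discrete Mathematics 22*, 854–860.

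[20] Y. Xiong, B. Golden, and E. Wasil [2005]. Worst-case behavior of the MVCA heuristic for the minimum labeling spanning tree problem. *Operations Research Letters 33*, 77–80.
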